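# How far apart can Condat-Vu, PDFP and AFBA be on the same saddle point problem?

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang, Wu, Cai and Zhang proved that the Condat-Vu, PDFP and AFBA methods all converge linearly under a calmness condition. We study how far this unification extends on an individual convex-concave problem, for constant stepsizes in their convergence ranges. We first prove that the numbers of iterations needed to halve the distance to the solution set, from the worst starting point near a solution, agree up to a constant and an explicit, sharp stepsize factor. The constant depends only on the slack in the stepsize conditions. For rates that are uniform on bounded sets of starting points, a power rate of one method is shared by the others, and a linear rate of one gives the rate $\exp(-c\sqrt k)$ for the others. We then construct examples in three variables showing that the exponent $1/2$ cannot be improved. Any prescribed one or two of the methods can converge linearly, uniformly on bounded sets, while the rest have error at least $\exp(-C\sqrt{k\log k})$ from an open set of starting points. Without uniformity, Q-linear convergence of one method from every starting point implies no rate for the others.

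**Keywords** First-order primal-dual algorithm · Saddle point problem · Linear convergence rate · Calmness · Lower bound

## 1 Introduction

This paper compares three algorithms for the saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x)+h(x)+\langle Kx,y\rangle-g(y).\tag{1.1}$$

Here $\mathcal X,\mathcal Y$ are finite-dimensional Euclidean spaces, $K$ is linear with norm $L$, the functions $f,g$ are proper, closed and convex, and $h$ is convex with an $L_h$-Lipschitz gradient. We always assume that a saddle point exists.

Each algorithm begins an iteration with

$$\bar x^{k+1}=\operatorname{prox}_{\tau f}\big(x^k-\tau K^*y^k-\tau\nabla h(x^k)\big).\tag{1.2}$$

The Condat-Vu method [5,20] completes it by

$$\text{(I)}\qquad y^{k+1}=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K(2\bar x^{k+1}-x^k)\big),\qquad x^{k+1}=\bar x^{k+1}.$$

PDFP [4] and AFBA [14] both take $y^{k+1}=\operatorname{prox}_{\sigma g}(y^k+\sigma K\bar x^{k+1})$, followed respectively by

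$$\begin{aligned}\text{(II)}\qquad&x^{k+1}=\operatorname{prox}_{\tau f}\big(x^k-\tau K^*y^{k+1}-\tau\nabla h(x^k)\big),\\ \text{(III)}\qquad&x^{k+1}=\bar x^{k+1}-\tau K^*(y^{k+1}-y^k).\end{aligned}$$

Jiang, Wu, Cai and Zhang [11] derived a common contraction inequality for (I)–(III). If the inverse KKT mapping is calm with modulus $\theta$ at the limit of the iterates, their analysis halves the distance to the solution set in $O(\theta^2)$ iterations. They also enlarged the stepsize range of AFBA and observed a speedup. Related recent work gives unified ergodic rates [7] and local linear rates for conic programs [8,12].

For the Chambolle-Pock method, the quadratic dependence on the modulus is attained on bilinear problems [2,16]. On other problems the true count is of order $\theta$, and Fercoq [9] showed how poorly the modulus can predict the actual rate. A common upper bound in terms of $\theta$ therefore leaves room for a quadratic gap between two methods on one problem. Exact equivalences are known between some primal-dual methods [6,18,21], but they identify members of (I)–(III) only in special cases such as $f=0$ or $h=0$. Luke, Teboulle and Thao [17] showed that subregularity is necessary for linear convergence in a sense that is uniform in the starting point. This does not decide whether linear convergence of every orbit of one method carries over to another.

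We obtain the following results for constant stepsizes in the convergence ranges of [11].

**(i)** On every problem, replacing one method with stepsizes $(\tau,\sigma)$ by any of the three with stepsizes $(\tau',\sigma')$ divides the worst-case local halving time by at most
$$C\max\{1,\tau'/\tau\}\max\{1,\sigma'/\sigma\}.$$
The constant $C$ depends only on the slack in the stepsize conditions, and the stepsize factor is sharp (Theorem 1).

**(ii)** Consider rates that are uniform on bounded sets of starting points. If one method has the rate $O(k^{-a})$, all three do. If one has a linear rate, all three have the rate $O(e^{-c\sqrt k})$. Calmness is not assumed (Theorem 2).

**(iii)** The exponent $1/2$ in (ii) is optimal for every ordered pair of distinct methods, even with equal stepsizes and a unique saddle point. Moreover, any one or two of the methods can converge Q-linearly from every starting point while the rest, from an open set of starting points, violate a prescribed rate infinitely often (Theorem 3).

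We are not aware of earlier results of these kinds for (I)–(III), but several of the tools have precedents. Comparing two discretizations of a monotone evolution is classical [1,13], as is describing a step by approximate subgradients [19]. Controlling a comparison by the dissipated energy is in the spirit of Haraux's argument for linear damped systems [10]. Piecewise quadratic counterexamples for momentum recursions appear in [15].

Section 2 fixes notation and recalls what we use from [11]. Section 3 proves (i) and (ii), Section 4 constructs the examples for (iii), and Section 5 concludes.

## 2 Preliminary

### 2.1 Basic concepts and known results

Write $u=(x,y)$. The set $\widehat{\mathcal U}$ of saddle points is the product of two closed convex sets. We write $\operatorname{dist}_G(u)$ for the distance from $u$ to $\widehat{\mathcal U}$ in the norm $\|\cdot\|_G$. Put

$$D=G_{\rm II}=G_{\rm III}=\begin{pmatrix}\tau^{-1}I&0\\0&\sigma^{-1}I\end{pmatrix},\qquad G_{\rm I}=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix}.$$

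**Definition 1** A *scheme with margin* $\nu\in(0,1)$ is a triple $(\iota,\tau,\sigma)$ with $\tau,\sigma>0$ such that

- $\tau\sigma L^2+\tau L_h/2\le1-\nu$ if $\iota={\rm I}$;
- $\max\{\tau\sigma L^2,\tau L_h/2\}\le1-\nu$ if $\iota\in\{{\rm II},{\rm III}\}$.

Its iteration map is denoted by $T_\iota$.

Having some positive margin is exactly the convergence condition ($\iota$a) of [11].

**Proposition 1** [11, Lemma 2, Theorems 1 and 2] *The iterates of every scheme converge to a saddle point. With $v^{k+1}=(\bar x^{k+1},y^{k+1})$, they satisfy*

$$\|u^{k+1}-\hat u\|_{G_\iota}^2\le\|u^k-\hat u\|_{G_\iota}^2-\|u^k-v^{k+1}\|_{M_\iota}^2\qquad\forall\,\hat u\in\widehat{\mathcal U},\tag{2.1}$$

*where $M_{\rm I}=G_{\rm I}-\operatorname{diag}(\frac{L_h}2I,0)\succ0$ and $M_{\rm II}=M_{\rm III}=D-\operatorname{diag}(\frac{L_h}2I,\tau KK^*)\succeq\nu D$. The convergence is linear if the calmness inequality $\operatorname{dist}(u)\le\theta\|R(u)\|$ holds near the limit, where*
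$$R(u)=\big(x-\operatorname{prox}_f(x-\nabla h(x)-K^*y),\ y-\operatorname{prox}_g(y+Kx)\big).$$

**Definition 2** The *halving time* $\mathcal H_\iota(\tau,\sigma)$ at $u^*\in\widehat{\mathcal U}$ is the least integer $N\ge1$ such that
$$\operatorname{dist}_{G_\iota}(T_\iota^Nu)\le\tfrac12\operatorname{dist}_{G_\iota}(u)$$
for all $u$ in some neighborhood of $u^*$. It is $\infty$ if there is no such $N$.

### 2.2 A common metric

We reorder the updates of Condat-Vu so that all three methods can be studied in the $D$-norm; compare [9, Section 3]. Let

$$\Phi(x,y)=\big(x,\operatorname{prox}_{\sigma g}(y+\sigma Kx)\big),\qquad\Psi(x,y)=\big(\bar x,\ y+\sigma K(\bar x-x)\big),$$

where $\bar x=\operatorname{prox}_{\tau f}(x-\tau K^*y-\tau\nabla h(x))$. Then $T_{\rm I}=\Phi\Psi$. Define

$$S_{\rm I}=\Psi\Phi,\qquad S_{\rm II}=T_{\rm II},\qquad S_{\rm III}=T_{\rm III}.$$

The maps $\Phi,\Psi$ fix every saddle point. They are $4$-Lipschitz in the $D$-norm, because $\tau\sigma L^2\le1$ and the proximal maps and $I-\tau\nabla h$ are nonexpansive. Also,

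$$S_{\rm I}^{k+1}=\Psi T_{\rm I}^k\Phi,\qquad T_{\rm I}^{k+1}=\Phi S_{\rm I}^k\Psi,\qquad\tfrac\nu2D\preceq G_{\rm I}\preceq2D.\tag{2.2}$$

To *center* the problem at a saddle point $(\hat x,\hat y)$, translate that point to the origin and absorb $\langle K^*\hat y,\cdot\rangle$ into $f$ and $-\langle K\hat x,\cdot\rangle$ into $g$. This only translates the iterates. After constants are subtracted, $\varphi:=f+h$ and $g$ are nonnegative and vanish at $0$. Hence $\varphi^*$ and $g^*$ are also nonnegative.

## 3 Comparison of Condat-Vu, PDFP and AFBA

### 3.1 A lower bound from one slow orbit

The first lemma shows that the decrease in one step controls function values and conjugate values, as well as the length of the step.

**Lemma 1** *Let the problem be centered and let $(\iota,\tau,\sigma)$ have margin $\nu$. Put $u^+=S_\iota u$ and $e=\|u\|_D^2-\|u^+\|_D^2$. There are $v=(\bar x,\bar y)$ and $(\xi,\zeta)$ such that*

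$$D(u-u^+)=(\xi+K^*\bar y,\ \zeta-K\bar x),\tag{3.1}$$
$$\|u^+-v\|_D^2\le\|u-v\|_D^2\le e/\nu,\tag{3.2}$$
$$\varphi(\bar x)+\varphi^*(\xi)+g(\bar y)+g^*(\zeta)\le2e/\nu.\tag{3.3}$$

*Proof* Let $\bar x$ be the output of the first evaluation of $\operatorname{prox}_{\tau f}$ in $S_\iota u$, and let $\bar y$ be the output of $\operatorname{prox}_{\sigma g}$. Define $\xi,\zeta$ by (3.1). The optimality conditions of the proximal steps give $\zeta\in\partial g(\bar y)$ and

$$\xi-\nabla h(x)\in\partial f(\bar x)\quad(\iota={\rm I},{\rm III}),\qquad\xi-\nabla h(x)\in\partial f(x^+)\quad(\iota={\rm II}).$$

Expanding squares and using (3.1), we get

$$e=2\langle\xi,\bar x\rangle+2\langle\zeta,\bar y\rangle+\|u-v\|_D^2-\|u^+-v\|_D^2.\tag{3.4}$$

For $\iota={\rm II},{\rm III}$ we have $y^+=\bar y$ and $\|x^+-\bar x\|\le\tau L\|y-\bar y\|$. Together with (2.1), this proves (3.2).

For $\iota={\rm I}$ we have $u^+-v=(0,\sigma K(\bar x-x))$, which gives the first inequality in (3.2). Since $0\in\partial g(0)$ and $-\nabla h(0)\in\partial f(0)$, monotonicity and the cocoercivity of $\nabla h$ give

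$$\langle\zeta,\bar y\rangle\ge0,\qquad\langle\xi,\bar x\rangle\ge\langle\nabla h(x)-\nabla h(0),\bar x\rangle\ge-\tfrac{L_h}4\|x-\bar x\|^2.$$

Thus (3.4) yields $e\ge(\frac1\tau-\sigma L^2-\frac{L_h}2)\|x-\bar x\|^2+\frac1\sigma\|y-\bar y\|^2$, and (3.2) follows.

We next show that in all three cases

$$f(\tilde x)\ge f(\bar x)+\langle\xi-\nabla h(x),\tilde x-\bar x\rangle-\tfrac{\tau L^2}4\|y-\bar y\|^2\qquad\forall\,\tilde x.\tag{3.5}$$

Only $\iota={\rm II}$ needs an argument. Put $s^+=\xi-\nabla h(x)\in\partial f(x^+)$ and
$$\bar s=s^++(x^+-\bar x)/\tau+K^*(\bar y-y)\in\partial f(\bar x).$$
The two subgradient inequalities give
$$f(\tilde x)\ge f(\bar x)+\langle s^+,\tilde x-\bar x\rangle-\langle\bar s-s^+,\bar x-x^+\rangle.$$
The last inner product is at most $\frac\tau4\|K^*(\bar y-y)\|^2$, which proves (3.5).

Add to (3.5) the inequality $h(\tilde x)\ge h(\bar x)+\langle\nabla h(x),\tilde x-\bar x\rangle-\frac{L_h}2\|x-\bar x\|^2$. We obtain
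$$\varphi(\bar x)+\varphi^*(\xi)\le\langle\xi,\bar x\rangle+\|u-v\|_D^2.$$
Finally, $g(\bar y)+g^*(\zeta)=\langle\zeta,\bar y\rangle$, and $\langle\xi,\bar x\rangle+\langle\zeta,\bar y\rangle\le e/2$ by (3.2) and (3.4). This proves (3.3). □

In particular, $S_\iota$ does not increase the $D$-distance to any saddle point.

Now fix two schemes $(\iota,\tau,\sigma)$ and $(\iota',\tau',\sigma')$ with margin $\nu$, and denote their maps from Section 2.2 by $S$ and $S'$. Primes always refer to the second scheme. Set

$$\Delta=\sqrt{\tau\sigma},\qquad\omega=\sqrt{\sigma/\tau},\qquad\|u\|_\omega^2=\omega\|x\|^2+\omega^{-1}\|y\|^2=\Delta\|u\|_D^2,$$

$$\rho^2=\max\Big\{\frac{\omega'}\omega,\frac\omega{\omega'},\frac{\Delta'}\Delta,\frac\Delta{\Delta'}\Big\},\qquad\chi=\rho^2\frac{\Delta'}\Delta=\max\Big\{1,\frac{\tau'}\tau\Big\}\max\Big\{1,\frac{\sigma'}\sigma\Big\}.$$

Let $\lambda=\sqrt{\omega'/\omega}$ and $J(x,y)=(\lambda x,\lambda^{-1}y)$, so that $\|Ju\|_\omega=\|u\|_{\omega'}$. Since $\widehat{\mathcal U}$ is a product, the projection $\Pi$ onto it is the same in both norms. Define the *companion* of $u$ by

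$$u^\sharp=\Pi u+\alpha J^{-1}(u-\Pi u),\qquad\alpha=\frac\nu{18\rho}.$$

The next lemma says that if the first scheme is slow from $u$, then the second is slow from $u^\sharp$.

**Lemma 2** *Let $d=\operatorname{dist}_\omega(u)$, let $N\ge1$ be an integer, and put $n=\lceil N\Delta'/\Delta\rceil$. If $\operatorname{dist}_{\omega'}(S'^Nu^\sharp)\le\alpha d/2$, then*

$$\operatorname{dist}_\omega^2(S^nu)\le\Big(1-\frac{\nu^2n}{648\,\chi N}\Big)d^2.\tag{3.6}$$

*Proof* Center the problem at $\Pi u$. Let $u(t)$ and $u'(t)$ be the piecewise linear curves with $u(k\Delta)=S^ku$ and $u'(k\Delta')=S'^ku^\sharp$. Regard the quantities of Lemma 1 as step functions on the respective time grids. For almost every $t$, (3.1) and (3.2) give

$$\dot x=-\omega^{-1}(\xi+K^*\bar y),\qquad\dot y=-\omega(\zeta-K\bar x),$$
$$\|u(t)-v\|_\omega\le\sqrt{\Delta e/\nu},\qquad\|\dot u\|_\omega\le2\sqrt{e/(\nu\Delta)},\tag{3.7}$$

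and likewise with primes.

Consider the pairing $[a,b]=\langle a,Jb\rangle_\omega$, which satisfies $|[a,b]|\le\|a\|_\omega\|b\|_{\omega'}$. It is chosen so that the terms containing $K$ cancel:

$$[\dot u,v']+[v,\dot u']=-\lambda\big(\langle\xi,\bar x'\rangle+\langle\zeta',\bar y\rangle\big)-\lambda^{-1}\big(\langle\xi',\bar x\rangle+\langle\zeta,\bar y'\rangle\big).$$

Apply the Fenchel-Young inequality to these four inner products. All resulting function values are nonnegative, so (3.3) bounds the right side below by $-\frac{2\rho}\nu(e+e')$. By (3.7),

$$\big|[\dot u,u'(t)-v']\big|+\big|[u(t)-v,\dot u']\big|\le\frac{4\rho}\nu\sqrt{ee'}\le\frac{2\rho}\nu(e+e').$$

Consequently,

$$\frac{\mathrm d}{\mathrm dt}[u(t),u'(t)]\ge-\frac{4\rho}\nu(e+e').\tag{3.8}$$

Put $t_1=N\Delta'$, $r=\min\{1,t_1/\Delta\}$ and $\Lambda=d^2-\operatorname{dist}_\omega^2(S^nu)$. Telescoping gives $\int_0^{t_1}e\,\mathrm dt\le r\Lambda$ and $\int_0^{t_1}e'\,\mathrm dt\le\alpha^2d^2$. Since $[u(0),u'(0)]=\alpha d^2$, integration of (3.8) yields

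$$[u(t_1),u'(t_1)]\ge\alpha d^2-\frac{4\rho}\nu(r\Lambda+\alpha^2d^2).\tag{3.9}$$

We now bound the same pairing from above. For $z\in\widehat{\mathcal U}$ and $k\le n$, we have $\|S^ku\|_\omega^2\le d^2$ and $\|S^ku-z\|_\omega^2\ge d^2-\Lambda$. Hence $2\langle S^ku,z\rangle_\omega\le\Lambda+\|z\|_\omega^2$. For $k=0$ the left side is nonpositive. Interpolating, we get

$$2\langle u(t_1),z\rangle_\omega\le r\Lambda+\|z\|_\omega^2.$$

Take $z=\rho^{-1}J\Pi u'(t_1)$. This point lies in $\widehat{\mathcal U}$, because that set is a product of convex sets containing $0$. Moreover, $\|z\|_\omega\le\alpha d$. Splitting $u'(t_1)$ into its projection and a remainder of norm at most $\alpha d/2$, we obtain

$$[u(t_1),u'(t_1)]\le\frac\rho2(r\Lambda+\alpha^2d^2)+\frac{\alpha d^2}2.\tag{3.10}$$

By (3.9) and (3.10), $\alpha d^2\le\frac{9\rho}\nu(r\Lambda+\alpha^2d^2)$. By the choice of $\alpha$, this means $r\Lambda\ge\alpha^2d^2$. Since $nr\le2N\Delta'/\Delta$, (3.6) follows. □

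### 3.2 Halving times and transfer of rates

**Theorem 1** *For each $\nu\in(0,1)$ there is a constant $C_\nu$ with the following property. For every problem (1.1), every saddle point and every two schemes with margin $\nu$,*

$$\mathcal H_{\iota'}(\tau',\sigma')\ge\frac{\mathcal H_\iota(\tau,\sigma)}{C_\nu\,\chi},\qquad\chi=\max\Big\{1,\frac{\tau'}\tau\Big\}\max\Big\{1,\frac{\sigma'}\sigma\Big\}.\tag{3.11}$$

*Conversely, for any two methods and any positive stepsizes, there is a problem on which both schemes have margin $1/2$, both halving times are finite, and $\mathcal H_{\iota'}(\tau',\sigma')\le2\mathcal H_\iota(\tau,\sigma)/\chi$.*

*Proof* Define the halving time of $S_\iota$ as in Definition 2, using the $D$-norm. Balls around $u^*$ in the relevant norm are invariant, so halving estimates can be iterated. By (2.2), if one of $S_{\rm I},T_{\rm I}$ has halving time $N$, the other multiplies its distance by at most $32\nu^{-1/2}2^{-j}$ in $jN+1$ steps near $u^*$. Their halving times therefore agree up to a factor depending only on $\nu$. It suffices to compare $S$ and $S'$.

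Suppose that $S'$ has halving time $N<\infty$. We have $\operatorname{dist}_{\omega'}(u^\sharp)\le\alpha\operatorname{dist}_\omega(u)$, and $u^\sharp\to u^*$ as $u\to u^*$. Hence (3.6) holds on a small invariant ball around $u^*$. Repeating it halves the distance within

$$648(\log4)\nu^{-2}\chi N+n\le902\,\nu^{-2}\chi N\tag{3.12}$$

steps. This proves (3.11).

For the converse, take $\mathcal X=\mathcal Y=\mathbb R$ and $h=0$, and abbreviate the halving times by $\mathcal H,\mathcal H'$.

*Case $\tau'\ge\tau$, $\sigma'\ge\sigma$.* Take $f=g=0$ and $\tau'\sigma'K^2=1/2$. With $t=\tau\sigma K^2=1/(2\chi)$, each $T_\iota$ is a matrix with trace $2-2t$ and determinant $1-t$. Its spectral radius is $\sqrt{1-t}$, so $\mathcal H\ge1/t=2\chi$. The primed matrix has eigenvalues $(1\pm i)/2$ and fourth power $-I/4$, so $\mathcal H'\le4$.

*Case $\tau'\ge\tau$, $\sigma'<\sigma$.* Take $K=0$, $f(x)=x^2/(2\tau')$, and let $g$ be the indicator of $\{0\}$. Then $\mathcal H'=1$ and $\mathcal H\ge\chi\log2$. The case $\tau'<\tau$, $\sigma'\ge\sigma$ is symmetric.

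*Case $\tau'<\tau$, $\sigma'<\sigma$.* Take $K=0$ and let $f,g$ be indicators of $\{0\}$. Then $\chi=\mathcal H=\mathcal H'=1$. □

With equal stepsizes, the three halving times thus agree within the factor $C_\nu$, whatever the dimension and the calmness modulus. Theorem 1 also bounds, on each problem, the gain in halving time from the larger AFBA stepsizes of [11].

We say that a scheme has a rate *uniformly* if $\sup_{u\in B}\operatorname{dist}(T_\iota^ku)$ has that rate for every bounded set $B$. All constants, including those in exponents denoted by $c$, may depend on $B$.

**Theorem 2** *Consider any two schemes for the same problem (1.1).*

1. *If one has the rate $O(k^{-a})$ uniformly, where $a>0$, then so does the other.*
2. *If one has a rate $O(e^{-ck})$ uniformly, with $c>0$, then the other has a rate $O(e^{-c'\sqrt k})$ uniformly, with $c'>0$.*

*Proof* By (2.2), we may work with $S$ and $S'$. Suppose that $S'$ has the assumed rate. Let $B$ be a $D$-ball around a saddle point. It is invariant under $S$, and the companions of its points form a bounded set $B'$.

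Let $N_j\ge1$ be the least number of steps in which $S'$ brings all of $B'$ within $\omega'$-distance $\alpha2^{-j-2}$ of $\widehat{\mathcal U}$. Lemma 2 applies with $N=N_j$ at every $u\in B$ with $\operatorname{dist}_\omega(u)>2^{-j-1}$. By (3.12), an orbit of $S$ in $B$ spends $O(N_j)$ steps at distances in $(2^{-j-1},2^{-j}]$. It therefore reaches distance $2^{-m}$ within $O(1+\sum_{j=0}^mN_j)$ steps.

In case 1, $N_j=O(2^{j/a})$ and the sum is $O(2^{m/a})$. In case 2, $N_j=O(j+1)$ and the sum is $O(m^2)$. □

## 4 Problems that separate the three methods

Fix $\tau,\sigma>0$ and a nonempty proper subset $\mathcal F$ of $\{{\rm I},{\rm II},{\rm III}\}$. We construct problems on which exactly the methods in $\mathcal F$ are fast.

On these problems, each method is a scalar recursion with its own momentum coefficient. The positive half-line contains a sequence of plateaus on which motion is slow. A method in $\mathcal F$ overshoots the origin after at most one plateau and never returns. Each other method either fails to overshoot, or overshoots again and returns to the next plateau.

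### 4.1 The construction

Let $\epsilon=1/100$, $\mu_+=0.99$ and $\kappa=\sqrt{\epsilon/(\tau\sigma)}$. We will choose
$$\gamma\in\{0,2\},\qquad\mu_-\in\{0.99,1\},\qquad\eta_\pm\in[0,0.19],\qquad\beta\in(0,10^{-4}].$$
On $\mathcal X\times\mathcal Y=\mathbb R^2\times\mathbb R$, set

$$Kx=\kappa(x_1+x_2),\qquad g=0,\qquad h(x)=\tau^{-1}\phi(x_1-\gamma x_2),$$

where $\phi(t)=\eta_\pm t^2/2$ for $\pm t\ge0$. Then $\tau\sigma L^2+\tau L_h\le0.97$, so even the stronger stepsize conditions ($\iota$b) of [11] hold.

Given real numbers $N_n\ge2$, define

$$b_1=1,\qquad a_n=b_n/N_n,\qquad b_{n+1}=\beta a_n,\qquad B_n=(a_n,100b_n).$$

The bands $B_n$ are disjoint. Let $p:\mathbb R\to\mathbb R$ be the continuous function such that

- $p(z)=\mu_-z$ for $z\le0$;
- $p(z)=\mu_+z$ for $z>0$ outside the bands;
- $p=\mu_+a_n$ on $[a_n,b_n]$, and $p$ is affine on $[b_n,100b_n]$.

All slopes of $p$ lie in $[0,1]$, and $0<p(z)\le\mu_+z$ for $z>0$. Every nondecreasing nonexpansive function on $\mathbb R$ is the proximal map of a proper closed convex function [3, Chapter 24]. We may therefore choose $f$, including the constraint $x_2=0$, so that

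$$\operatorname{prox}_{\tau f}(x)=(p(x_1),0).$$

The origin is a saddle point. Any saddle point satisfies $x_2=0$ and $Kx=0$, hence $x=0$, and then $p(-\tau\kappa y)=0$ gives $y=0$. So the origin is the only one.

Introduce the variables

$$z^k=x_1^k-\phi'(x_1^k-\gamma x_2^k)-\tau\kappa y^k,\qquad w^k=\begin{cases}-\tau\kappa y^k+\epsilon(x_1^k+x_2^k),&\iota={\rm I},\\-\tau\kappa y^k,&\iota={\rm II},{\rm III}.\end{cases}$$

Both tend to zero by Proposition 1. We have $\bar x^{k+1}=(p(z^k),0)$. For (I), (II) and (III), respectively, $x^{k+1}$ equals
$$(p(z^k),0),\qquad\big(p(z^k-\epsilon p(z^k)),0\big),\qquad p(z^k)\,(1-\epsilon,-\epsilon).$$
Substitution gives, for all $k\ge0$,

$$w^{k+1}=w^k-\epsilon p(z^k),\qquad z^{k+1}=w^{k+1}+m_\iota(z^k).\tag{4.1}$$

Here, with $\eta=\eta_\pm$ for $\pm z\ge0$,

$$\begin{aligned}m_{\rm I}(z)&=(1-\epsilon-\eta)\,p(z),\\m_{\rm II}(z)&=(1-\eta)\,p(z-\epsilon p(z)),\\m_{\rm III}(z)&=\big(1-\epsilon-\eta+(1-\gamma)\epsilon\eta\big)\,p(z).\end{aligned}$$

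Each $m_\iota$ is nondecreasing and has the sign of its argument. Moreover,

$$|m_\iota(z)|\le|p(z)|,\qquad|m_\iota(z^k)|\le\|x^{k+1}\|.\tag{4.2}$$

In a region where $p(z)=\mu z$ at all the arguments involved, we have $m_\iota(z)=\delta_\iota z$, with

$$\delta_{\rm I}=\mu(1-\epsilon-\eta),\qquad\delta_{\rm II}=\mu(1-\eta)(1-\epsilon\mu),\qquad\delta_{\rm III}=\delta_{\rm I}+(1-\gamma)\mu\epsilon\eta.$$

These coefficients lie in $(1/2,1)$. With $s=\sqrt{\epsilon\mu}$, (4.1) then becomes

$$z^{k+1}=(1+\delta_\iota-s^2)z^k-\delta_\iota z^{k-1}.\tag{4.3}$$

The characteristic roots of (4.3) are nonreal exactly when $\delta_\iota>(1-s)^2$. In that case we call the method *oscillatory* for $(\mu,\eta)$, and otherwise *damped*. In the oscillatory case, the solutions are multiples of $\delta_\iota^{k/2}\cos(k\psi+\psi_0)$ for a fixed $\psi\in(0,\pi)$. So there is an integer $\ell$ such that every nonzero solution takes both strict signs among any $\ell$ consecutive terms.

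For $\mu\in\{0.99,1\}$, each $\delta_\iota$ is strictly decreasing in $\eta$. It exceeds $(1-s)^2$ at $\eta=0$ and is below $0.81\le(1-s)^2$ at $\eta=0.19$. Hence method $\iota$ is oscillatory exactly when $\eta<\eta_\iota(\mu)$, for a threshold $\eta_\iota(\mu)\in(0,0.19)$. Write $\eta_\iota=\eta_\iota(0.99)$. Comparing the coefficients gives

$$\begin{aligned}\gamma=0:&\quad\eta_{\rm I}<\eta_{\rm III}<\eta_{\rm II},\qquad\eta_{\rm I}(1)<\eta_{\rm III}(1)=\eta_{\rm II}(1);\\\gamma=2:&\quad\eta_{\rm III}<\eta_{\rm I}<\eta_{\rm II}.\end{aligned}$$

Choose the parameters from the following table. Lemma 5 will specify the meaning of "just below".

| $\mathcal F$ | $\gamma$ | $\eta_+$ | $\mu_-$ | $\eta_-$ | Type A | Type B |
|---|---|---|---|---|---|---|
| {II} | 0 | $\eta_{\rm III}$ | 0.99 | 0.19 | I, III | none |
| {II, III} | 0 | $\eta_{\rm I}$ | 0.99 | 0.19 | I | none |
| {I, II} | 2 | $\eta_{\rm III}$ | 0.99 | 0.19 | III | none |
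| {III} | 0 | $\eta_{\rm I}$ | 0.99 | just below $\eta_{\rm II}$ | I | II |
| {I, III} | 0 | 0 | 0.99 | just below $\eta_{\rm II}$ | none | II |
| {I} | 0 | 0 | 1 | just below $\eta_{\rm II}(1)$ | none | II, III |

We refer to $(\mu_+,\eta_+)$ and $(\mu_-,\eta_-)$ as the positive and negative sides, and put $s_\pm=\sqrt{\epsilon\mu_\pm}$. The table has three properties:

- Methods in $\mathcal F$ are oscillatory on the positive side and damped on the negative side.
- Methods of type A are damped on the positive side, and PDFP is never of type A.
- Methods of type B are oscillatory on both sides.

Fix an $\ell$ that works for every method that is oscillatory on the positive side, and set
$$c_1=4^{-\ell},\qquad\beta=10^{-4}c_1.$$
These constants do not depend on $\eta_-$ or on $(N_n)$. On $[c_1a_n,a_n]$ we have $p(z)=\mu_+z$ and $m_\iota(z)=\delta_\iota z$.

### 4.2 Behavior of the orbits

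**Lemma 3** *For a method of type A, the condition $0\le s_+z^k\le w^k$ is preserved by (4.1). For a method that is damped on the negative side, the condition $w^k\le s_-z^k\le0$ is preserved. In either case, with the corresponding $s$, the condition implies*
$$|z^{k+1}|\ge|w^{k+1}|\ge(1-s)|w^k|.$$

*Proof* In the first case, $\epsilon p(z)\le s^2z$ and $0\le m_\iota(z)\le(1-s)^2z$ for all $z\ge0$. Therefore
$$w^{k+1}\ge w^k-s^2z^k\ge(1-s)w^k\ge s(1-s)z^k.$$
It follows that
$$w^{k+1}\le z^{k+1}\le w^{k+1}+\frac{1-s}sw^{k+1}=\frac{w^{k+1}}s.$$
The second case is the same with signs reversed. □

**Lemma 4** *Suppose that the method is oscillatory on the positive side and $z^j>a_n$. If $k>j$ is the first subsequent index with $z^k<c_1a_n$, then $w^k\le-c_1a_n$.*

*Proof* We may take $j$ to be the last index before $k$ with $z^j>a_n$. Suppose that $w^k>-c_1a_n$. Since $w$ decreases while $z>0$, we have $w^i>-c_1a_n$ for $j\le i\le k$.

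We claim that $z^{j+i}\ge4^{-i}a_n$ for $0\le i\le\min\{\ell,k-j\}$. Indeed, by induction and the monotonicity of $m_\iota$,
$$z^{j+i}\ge-c_1a_n+m_\iota(4^{1-i}a_n)\ge-4^{-i}a_n+\tfrac12\,4^{1-i}a_n=4^{-i}a_n.$$
Hence $k>j+\ell$, and $z^{j+1},\dots,z^{j+\ell}$ lie in $[c_1a_n,a_n]$. They are $\ell$ consecutive positive terms of a solution of (4.3), a contradiction. □

**Lemma 5** *In the last three rows of the table, $\eta_-$ can be chosen so that every method of type B has the following property for some $c_2>0$. If $w^j\le z^j\le0$ and $w^j<0$, then there is a first index $k>j$ with $z^k>0$, and*
$$z^k\le w^k,\qquad c_2|w^j|\le w^k\le\tfrac\beta4|w^j|.$$

*Proof* While $z\le0$, the pair $(w,z)$ is multiplied by
$$A=\begin{pmatrix}1&-s_-^2\\1&\delta_\iota-s_-^2\end{pmatrix}.$$
In the last row of the table, this matrix is the same for II and III.

At the threshold value of $\eta_-$, it is a matrix $A_*$ with double eigenvalue $1-s_-$. Thus $A_*$ and all sufficiently close matrices are uniform strict contractions in a common norm. Choose $i_0$ so that these matrices satisfy $\|A^i\|_\infty\le\beta/4$ for all $i\ge i_0$.

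By Lemma 3, the second coordinate of $A_*^i(-1,-t)^\top$ is strictly negative for $1\le i\le i_0$ and $t\in[0,1]$. By compactness, this remains true for $\eta_-$ slightly below the threshold. Fix such an $\eta_-$, close enough that the preceding norm bound holds and the methods in $\mathcal F$ remain damped.

A method of type B is now oscillatory on the negative side. Hence $k$ exists and $i_0<k-j\le\ell_-$ for a constant $\ell_-$. Since $z^{k-1}\le0$, (4.1) gives $0<z^k\le w^k$. The maximum norms of $(w^j,z^j)$ and $(w^k,z^k)$ are therefore $|w^j|$ and $w^k$. The upper bound follows from $k-j>i_0$. The lower bound follows from $k-j\le\ell_-$ and the invertibility of $A$. □

Set $c_2=1$ if there is no method of type B, and put
$$\vartheta=\min\{s_+(1-s_+),\,c_1c_2\},\qquad N_*=4/\vartheta.$$
From now on, assume $N_n\ge N_*$ for all $n$. Let $\mathcal O$ be the set of $u^0$ for which $w^0,z^0\in(1/5,1/3)$ for all three methods. It is open and contains the point $x=0$, $y=-1/(4\tau\kappa)$.

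Below, $c,C>0$ and $q\in(0,1)$ denote constants independent of $(N_n)$ and $u^0$. We abbreviate $d_k=\|u^k\|_{G_\iota}$, which is nonincreasing by (2.1).

**Lemma 6** *Let $\iota\in\mathcal F$ and let $u^0$ be arbitrary. The inequality*
$$d_{k+1}\le qd_k\tag{4.4}$$
*either fails for at most one $k$, or there are $n$ and $k_0$ such that it fails at most once before $k_0$, it fails at most $CN_n$ times in total, and $d_{k_0}\le Cb_n$.*

*Proof* The dual update and the definition of $z^k$ give, for each of the three methods,

$$\|u^k-v^{k+1}\|\ge c\big(\|x^k\|+|p(z^k)|\big),\qquad d_k\le C\big(\|x^k\|+|z^k|\big).\tag{4.5}$$

Call $k$ *regular* if $|z^k|\le2(\|x^k\|+|p(z^k)|)$. By (2.1) and (4.5), there is $q<1$ such that (4.4) holds at every regular index. At an irregular index, $z^k$ lies in a band and $d_k\le Cz^k$.

If $z^{k-1}>0\ge z^k$, then $w^k\le z^k\le0$, and Lemma 3 keeps $z$ nonpositive forever. Thus $P=\{k:z^k>0\}$ is an interval of integers. It contains every irregular index, and $w$ decreases on it.

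If $k$ is irregular and $k\ne\min P$, then (4.1) and (4.2) give $0\le z^k-w^k\le\|x^k\|<z^k/2$. In particular,
$$0<w^k\le z^k.\tag{4.6}$$
If there is no such index, we are done. Otherwise, let $k_0$ be the first one, with $z^{k_0}\in B_n$. Then $d_{k_0}\le Cb_n$.

We show that $z^k\in B_n$ at every later irregular index. For $k\ge k_0$ in $P$, we have $z^{k+1}\le z^{k_0}+0.99z^k$. Hence $z^k\le100z^{k_0}<10^4b_n$, which excludes all bands above $B_n$. By Lemma 4, once $z$ has dropped below $c_1a_n$, the value of $w$ is negative for the rest of $P$. By (4.6), no irregular index occurs after that. This excludes all bands below $B_n$.

Each irregular step from $k_0$ on therefore decreases $w$ by at least $\epsilon\mu_+a_n$. Since $w^{k_0}\le100b_n$, (4.6) allows at most $1+100N_n/(\epsilon\mu_+)$ such steps. □

**Lemma 7** *Let $\iota\notin\mathcal F$ and $u^0\in\mathcal O$. Then, for every $n$,*
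$$d_k\ge cb_n\qquad\text{whenever }k\le\vartheta(N_1+\dots+N_n).\tag{4.7}$$

*Proof* Call $k$ an *$n$-entry* if
$$\vartheta b_n\le w^k\le b_n/2,\qquad0\le z^k\le b_n.$$
The index $0$ is a $1$-entry.

After an $n$-entry $k$, and as long as $z$ stays nonnegative, induction in (4.1) gives $w\le b_n/2$, $z\le b_n$ and $0\le m_\iota(z)\le p(z)\le a_n$. Each step then decreases $w$ by at most $\epsilon a_n$. Consequently,

$$z^{k+i}\ge w^{k+i}\ge\vartheta b_n/2>a_n\qquad(1\le i\le\vartheta N_n).\tag{4.8}$$

We claim that every $n$-entry is followed by an $(n+1)$-entry.

*Type A.* The first condition of Lemma 3 holds at the start and hence always. At the first index with $w\le s_+b_{n+1}$, that lemma gives $w\ge s_+(1-s_+)b_{n+1}$ and $0\le z\le b_{n+1}$. This is an $(n+1)$-entry.

*Type B.* We have $z^{k+1}>a_n$. By Lemma 4, $w\le-c_1a_n$ when $z$ next drops below $c_1a_n$. Since $w$ tends to zero and decreases while $z>0$, there is a first $j>k+1$ with $z^j\le0$. At this index, $w^j\le-c_1a_n$ and $w^j\le z^j$. Also,
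$$w^j=z^{j-1}-m_\iota(z^{j-2})-\epsilon p(z^{j-1})\ge-2a_n.$$
Lemma 5 gives a later index with $0<z\le w$ and $c_1c_2a_n\le w\le\beta a_n/2$. This is an $(n+1)$-entry, which proves the claim.

We obtain successive entries $k_n$ with $k_1=0$, and (4.8) forces $k_{n+1}\ge k_n+\vartheta N_n$. Apply (4.8) at the index $k_n+\lfloor\vartheta N_n\rfloor$. Since $|w^k|\le Cd_k$ and $d_k$ is nonincreasing, (4.7) follows. □

### 4.3 Separation of the convergence rates

**Theorem 3** *Let $\tau,\sigma>0$, and let $\mathcal F$ be any nonempty proper subset of $\{{\rm I},{\rm II},{\rm III}\}$. There are constants $q\in(0,1)$, $c,C,N_*>0$ and a nonempty open set $\mathcal O\subset\mathbb R^2\times\mathbb R$ for which each statement below holds on some problem (1.1). Each of these problems satisfies $\tau\sigma L^2+\tau L_h<1$ and has the origin as its only saddle point. All methods use the stepsizes $(\tau,\sigma)$, and $d_k=\|u^k\|_{G_\iota}$.*

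1. *Let a positive sequence $\varepsilon_k\to0$ be prescribed. From every starting point, the methods in $\mathcal F$ satisfy $d_{k+1}\le qd_k$ for all large $k$. From every point of $\mathcal O$, the other methods satisfy $d_k\ge\varepsilon_k$ for infinitely many $k$.*

2. *From every starting point, the methods in $\mathcal F$ satisfy $d_k\le C(1+d_0)e^{-ck}$ for all $k$. From every point of $\mathcal O$, the other methods satisfy*
$$d_k\ge\exp\big(-C\sqrt{k\log k}\big)\qquad(k\ge2).$$

3. *Let $N\ge N_*$ be prescribed. All three methods converge Q-linearly from every starting point, and those in $\mathcal F$ satisfy $d_k\le q^{k-CN}d_0$. From every point of $\mathcal O$, the other methods satisfy*
$$d_k\ge c\exp\Big(-\frac{Ck\log N}N\Big).$$

*Proof* We use the construction above, in which $b_n=\beta^{n-1}/(N_1\cdots N_{n-1})$.

(1) The number $b_n$ does not depend on $N_n$. We can thus choose $N_n\ge N_*+n$ recursively so that $\varepsilon_{\lfloor\vartheta N_n\rfloor}\le cb_n$, with $c$ from (4.7). Lemmas 6 and 7 give the assertion.

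(2) Take $N_n=N_*+n\log n$. For $n\ge2$,
$$\log(1/b_n)\asymp N_n\asymp n\log n,\qquad N_1+\dots+N_n\asymp n^2\log n.$$
For large $k$, the least $n$ allowed in (4.7) satisfies $n\log n\asymp\sqrt{k\log k}$. This proves the lower bound, after $C$ is enlarged to cover small $k$.

For $\iota\in\mathcal F$, apply Lemma 6. In its first alternative, or if $k\le k_0$, we have $d_k\le q^{k-1}d_0$. Otherwise,
$$d_k\le\min\{q^{k-CN_n}d_0,\ Cb_n\}.$$
If $k\ge2CN_n$, the first term is at most $q^{k/2}d_0$. If $k<2CN_n$, the second is at most $C'e^{-c'k}$, because $N_n=O(1+\log(1/b_n))$.

(3) Take $N_n=N$. Then $|z|\le2N|p(z)|$ for all $z$, so (2.1) and (4.5) give Q-linear convergence of all three methods. Lemma 6 gives the upper bound. Lemma 7, with $b_n=(\beta/N)^{n-1}$ and $n=\max\{1,\lceil k/(\vartheta N)\rceil\}$, gives the lower bound. □

Part 2 shows that $\sqrt k$ in Theorem 2 cannot be replaced by $k^a$ for any $a>1/2$. Part 3 shows that the asymptotic linear rates can differ by an unbounded factor, although the halving times are comparable by Theorem 1.

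The problem in part 2 is not calm, since Proposition 1 would otherwise make all three methods linearly convergent. So for each of the three methods, calmness is not necessary for Q-linear convergence from every starting point. Infinitely many pieces in $p$ are needed here, by [11, Corollary 1].

The slow behavior is also compatible with the Gaussian initialization used in [11]. In a product of $m$ copies of the problem, it occurs as soon as one block starts in $\mathcal O$. The probability of this tends to one exponentially in $m$, while the methods in $\mathcal F$ remain linearly convergent from every point.

## 5 Conclusions

For constant stepsizes with a fixed margin, the unification of Condat-Vu, PDFP and AFBA in [11] extends to each individual problem. Their worst-case local halving times agree up to a constant and a sharp stepsize factor, and they share all uniform power rates. It does not extend to linear convergence itself: any one or two of the methods can converge linearly from every starting point while the others do not.

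When the linear rate is uniform on bounded sets, the other methods reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations. Our examples require $\Omega(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations. We have not closed the remaining $\log\log$ gap.
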